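\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Buy-and-Hold Tests and the Ranking of Gaussian Signals under Nonlinear Trading Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Predictors are usually chosen before the costs of trading them are known with any precision. We determine when one signal is worth at least as much as another in every market of a given class. We consider one asset traded on finitely many dates, costs that may vary with the date, and forecasts that are Gaussian conditionally on a common exogenous environment. The comparison then reduces exactly to buy-and-hold trades. Dominance under all convex risk penalties and instantaneous costs, with arbitrary exposure bleeding, holds if and only if the difference of forecast covariances is nonnegative on nonnegative, nonincreasing exposure profiles. Dominance under all submodular frictions, which include linear impact with convex decay for ordinary holdings, holds if and only if this difference is copositive. For stationary Gaussian signals, a ranking valid in all time-invariant quadratic markets therefore survives spreads, position limits, and square-root instantaneous impact. At equal variance, a slower and smoother Mat\'ern signal is worth at least as much in every submodular market.
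\end{abstract}
\maketitle
\raggedbottom

\section{Introduction}

An investor with two return predictors must decide which one deserves capital. A strong signal that fades quickly may earn less than a weak signal that lasts, and the balance depends on trading costs. These costs are difficult to estimate and change over time. The investor would therefore like to know which comparisons hold whatever the costs turn out to be.

For quadratic costs, the value of a signal can be computed \citep{GP2013}. \citet{Smerlak2026} solved the stationary problem with transient impact \citep{BGPW2004} and bleeding exposure, and expressed value as the variance of a weighted forecast, with weights given by Wiener--Hopf factorization of the friction. That paper compares signals of different speed and smoothness, and closes by asking which of its findings survive outside stationary quadratic models. The question matters because actual costs include spreads and concave impact \citep{Toth2011}, and positions are subject to limits. Optimal policies are then nonlinear. They are explicit only in special cases \citep{Lataillade2012} and are otherwise computed numerically, one market at a time \citep{AbiJaber2025}.

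In this paper we rank signals across nonlinear markets without finding their optimal policies. We consider one asset, finitely many trading dates, and conditionally Gaussian forecasts. For three nested classes of markets, we prove that one signal dominates another if and only if it is better for a \emph{buy-and-hold} investor, who trades once and then carries a prescribed exposure profile. Convex risk penalties and instantaneous costs correspond to nonnegative, nonincreasing profiles. Submodular frictions, which can also include transient impact and lot sizes, correspond to nonnegative profiles. Arbitrary frictions correspond to arbitrary profiles. Each test involves only the covariance of the forecasts across horizons.

The criterion gives explicit rankings of Ornstein--Uhlenbeck (OU), multifactor, and Mat\'ern signals. It also shows how far the quadratic theory reaches. A ranking of stationary Gaussian signals that holds in all time-invariant quadratic markets holds under all convex risk penalties and instantaneous costs. For finite-factor signals without alternating modes, it holds under all submodular frictions. We further show that submodularity is exactly the condition under which a deterministic, finite-valued friction rewards persistence under all position constraints. A change of variables gives a comparison of one-factor signals under square-root impact with power-law decay, in the absence of an inventory penalty.

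The comparison of information across decision problems goes back to \citet{Blackwell1953}; see \citet{Greenshtein1996}, \citet{deOliveira2018}, and \citet{Whitmeyer2024} for sequential versions. Our result for arbitrary frictions is a Gaussian statement of this type. That order is very demanding: it cannot compare two OU signals of different speeds. Our main contribution concerns the two smaller classes. Restricting the decision problems to obtain more comparisons follows \citet{Lehmann1988} and \citet{AtheyLevin2018}, who treat a single monotone decision. For fixed functions of a Gaussian vector, covariance comparisons are due to \citet{Slepian1962}, \citet{Kahane1986}, and \citet{Muller2001}, and \citet{ArlottoScarsini2009} treat general cones of Hessians. These results apply to an investor who sees the whole path. The value of an adapted strategy also depends on when information arrives. To handle this dependence, we combine the smoothed maximum of \citet{Chatterjee2005} with a nested interpolation resembling that of \citet{Guerra2003}, and with the lattice methods of \citet{Topkis1978}.

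Section~\ref{sec:model} states the general criterion, and Section~\ref{sec:explicit} evaluates it for standard signals. Section~\ref{sec:value} relates it to quadratic markets and to the value of persistence. Section~\ref{sec:scope} discusses its scope. The longer proofs are collected in the appendices.

\section{Comparing signals across markets}\label{sec:model}

In this section we define three classes of markets and characterize dominance in each. For a symmetric matrix $K$ we write $K[\phi]=\sum_{k,l}\phi_kK(k,l)\phi_l$. The matrix is \emph{copositive} if $K[\phi]\geq0$ whenever $\phi\geq0$.

\subsection{The nonlinear trading problem}

\paragraph{Predictor.}
Trading takes place at dates $t=1,\ldots,N$. Let $m_t(s)$ be the expected unimpacted return over period $s$, given the information $\F_t$. The forecast curve $m_t\in\R^N$ is a martingale, and the current predictor is $\alpha_t=m_t(t)$. We take $\F_0$ trivial and $m_0=0$, so the first revision carries everything known when trading starts. The symbol $\alpha$ denotes the predictor together with its information.

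\paragraph{Environment.}
Volatility and liquidity may fluctuate. They are driven by random vectors $e_1,\ldots,e_N$, where $e_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. Given $\F_{t-1}$ and $e_t$, we assume
\begin{equation}\label{eq:news}
m_t-m_{t-1}\sim\mathcal N(0,a_t),
\end{equation}
where $a_t$ is a Borel function of $e_1,\ldots,e_t$ with integrable trace. This is the forecast evolution model of \citet{HeathJackson1994}, with random covariances. We define the \emph{forecast covariance}
\begin{equation}\label{eq:K}
K_t=a_1+\cdots+a_t.
\end{equation}
The signal is \emph{Gaussian} when the $a_t$ are deterministic, as in any centered, jointly Gaussian model of returns and observations. Random $a_t$ allow heavy tails and irregular news. Two signals under comparison share the environment, but each has its own information and forecast covariance.

\paragraph{Friction.}
All costs and risk penalties are collected in a friction $\Phi(\pi)$, where $\pi\in\R^N$ is the schedule of positions and $\pi_0=0$. It is a Borel function of $\pi$ and the environment, bounded below and lower semicontinuous in $\pi$. The value $+\infty$ encodes constraints. We assume that some deterministic schedule has finite expected friction. The value of the signal is
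\begin{equation}\label{eq:value}
v(\alpha;\Phi)=\sup_\pi\E\Bigl[\sum_{t=1}^N\alpha_t\pi_t-\Phi(\pi)\Bigr],
\end{equation}
where $\pi$ ranges over bounded adapted strategies.

\paragraph{Local markets.}
We call a friction \emph{local} if it is a finite sum
\begin{equation}\label{eq:local}
\Phi(\pi)=\sum_{t,j}c_{tj}(\pi_t-b_{tj}\pi_{t-1}),
\end{equation}
where $c_{tj}:\R\to[0,\infty]$ is convex and lower semicontinuous, $0\leq b_{tj}\leq1$, and both are determined by $e_1,\ldots,e_t$. Terms with $b=0$ are risk penalties or position limits. Terms with $b=1$ are costs of trading ordinary holdings, such as a spread $|u|$ or the cost $|u|^{3/2}$ of square-root instantaneous impact. Intermediate values describe exposure that bleeds between trades, as for an options book \citep{Smerlak2026}.

\paragraph{Complementary markets.}
We call a friction \emph{complementary} if it is submodular in every environment:
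\begin{equation}\label{eq:submodular}
\Phi(\pi\vee\pi')+\Phi(\pi\wedge\pi')\leq\Phi(\pi)+\Phi(\pi'),
\end{equation}
with maxima and minima taken date by date. Holding more at one date then never raises the marginal cost of holding more at another. Convexity is not required. The class is closed under addition. It contains every local friction, because a convex function of $x-by$ is submodular for $b\geq0$. It also contains restrictions of each position to a closed set, such as whole lots.

\paragraph{Transient impact.}
Consider trades $u_t=\pi_t-b\pi_{t-1}$ and the impact cost $\frac12\sum_{t,s}g_{|t-s|}u_tu_s$. Put $\delta_d=bg_{d-1}-g_d$. The mixed derivative of the cost in $\pi_t$ and $\pi_{t+d}$ is $b\delta_{d+1}-\delta_d$, or $-\delta_d$ if $t+d=N$. The cost is therefore submodular when
\begin{equation}\label{eq:kernel}
\delta_d\geq0,\qquad\delta_d\geq b\delta_{d+1}\qquad(d\geq1).
\end{equation}
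For ordinary holdings this says that $g$ is nonincreasing and convex, as in the no-manipulation condition of \citet{ASS2012}. Exponential and power-law kernels qualify, in any combination with local frictions.

\subsection{The buy-and-hold criterion}

We say that $\alpha$ \emph{dominates} $\alpha'$ in a class of markets if $v(\alpha;\Phi)\geq v(\alpha';\Phi)$ for every friction in the class. An \emph{exposure profile starting at $t$} is a vector $\phi\in\R^N$ with $\phi_s=0$ for $s<t$. Each class has its own test profiles:
\begin{equation}\label{eq:cones}
\begin{array}{ll}
\text{all markets:}&\text{all profiles},\\
\text{complementary markets:}&\phi_t,\ldots,\phi_N\geq0,\\
\text{local markets:}&\phi_t\geq\cdots\geq\phi_N\geq0.
\end{array}
\end{equation}

\begin{theorem}[Buy-and-hold criterion]\label{thm:main}
Let $\alpha$ and $\alpha'$ satisfy \eqref{eq:news} with a common environment. In each of the three classes, $\alpha$ dominates $\alpha'$ if and only if, almost surely,
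\begin{equation}\label{eq:criterion}
K_t[\phi]\geq K'_t[\phi]
\end{equation}
for every date $t$ and every test profile $\phi$ of that class starting at $t$.
\end{theorem}

Thus the three orders require, respectively, that the future block of $K_t-K'_t$ be positive semidefinite, that it be copositive, or that its analogue for \emph{cumulative} return forecasts be copositive. In particular, $K_t\geq K'_t$ entry by entry for every $t$ is sufficient in complementary markets.

Necessity explains the name. Suppose that \eqref{eq:criterion} fails. By continuity and separability, we can fix $t$ and a test profile with $\phi_t=1$ such that the event $\Gamma=\{K_t[\phi]<K'_t[\phi]\}$ has positive probability. In the two smaller classes we may take $\phi_s>0$ for all $s\geq t$. On $\Gamma$, allow only the schedules $\pi=\pi_t\phi$, at cost $\pi_t^2/2$. Elsewhere allow only $\pi=0$. Given $e_1,\ldots,e_t$, the curve $m_t$ has law $\mathcal N(0,K_t)$, so
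\begin{equation}\label{eq:test}
v(\alpha;\Phi)=\tfrac12\E\bigl[1_\Gamma\langle\phi,m_t\rangle^2\bigr]
=\tfrac12\E\bigl[1_\Gamma K_t[\phi]\bigr].
\end{equation}
This is strictly less than $v(\alpha';\Phi)$. If $\phi\geq0$, the allowed schedules are totally ordered and the friction is complementary. If $\phi$ is also nonincreasing from $t$, the friction is local, with constraints $\pi_s=(\phi_s/\phi_{s-1})\pi_{s-1}$ for $s>t$.

Sufficiency is proved in Appendix~\ref{app:main}. We regularize the friction, randomize each decision at a small temperature $\eps$, and interpolate between the two signals. The smoothed values obey the exact identity
\begin{equation}\label{eq:identity}
v_\eps(\alpha)-v_\eps(\alpha')=\frac1{4\eps}\int_0^1\sum_{t=1}^N
\E^\tau\bigl[(K_t-K'_t)[\phi^t]\bigr]d\tau.
\end{equation}
Here $\tau$ is the interpolation parameter. The random profile $\phi^t$ is the change in the expected schedule when the investor takes the larger, rather than the smaller, of two independently drawn positions at date $t$. It plays the role of the Wiener--Hopf weights of the quadratic theory. We cannot compute it, but we can show that it is always a test profile of the relevant class.

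\subsection{Stationary signals and continuous time}

For a stationary Gaussian signal, the criterion involves a single kernel indexed by forecast horizons:
\begin{equation}\label{eq:stationary}
K(k,l)=\Cov\bigl(\E[\alpha_{t+k}\mid\F_t],\E[\alpha_{t+l}\mid\F_t]\bigr).
\end{equation}
Dominance then means dominance for every $N$. It is equivalent to $K[\phi]\geq K'[\phi]$ for all finitely supported test profiles starting at zero. It passes to the \emph{long-run value} $\liminf_Nv/N$. When it fails, repeating the test \eqref{eq:test} on consecutive blocks reverses the long-run ranking as well.

The theorem also gives a sharp statement about signals that are not ordered. The least factor $\chi\geq0$ for which $\chi\alpha$ dominates $\alpha'$ is
\begin{equation}\label{eq:exchange}
\chi^\star=\sup_\phi\sqrt{K'[\phi]/K[\phi]},
\end{equation}
where $\phi$ ranges over test profiles, $0/0=0$, and an infinite supremum means that no factor suffices.

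Now let $\alpha_t$ be a centered, mean-square continuous drift in continuous time, jointly stationary and Gaussian with the observations that generate $\F_t$. We take period returns to be its integrals over a uniform grid, and require dominance on every such grid. The criterion is again $K[\phi]\geq K'[\phi]$, with integrals in place of sums and step functions as profiles. It also controls continuous trading.

\begin{proposition}[Continuous trading]\label{prop:continuous}
On $[0,T]$, let $\partial_t\pi=u-\beta\pi$ with $\pi_0=0$ and $\beta\geq0$. Maximize over bounded adapted rates the expectation of
\[
\int_0^T[\alpha_t\pi_t-R(\pi_t)-c(u_t)]dt
-\frac12\iint g(|t-s|)u_tu_s\,dt\,ds,
\]
where $R,c:\R\to[0,\infty)$ are convex. Let $g\geq0$ be integrable near zero and locally absolutely continuous on $(0,\infty)$, and suppose that
\begin{equation}\label{eq:kernelcont}
-e^{-\beta t}[g'(t)+\beta g(t)]
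\end{equation}
is nonnegative and nonincreasing. For two continuous-time signals as above, if $K-K'$ is copositive, then $\alpha$ is worth at least as much as $\alpha'$. If $g=0$, the local criterion suffices.
\end{proposition}

We prove this in Appendix~\ref{app:continuous}. For $\beta=0$ the condition on $g$ is convex decay. For $g(t)=e^{-\theta_mt}$ it is $\theta_m\geq\beta$.

\section{Explicit comparisons}\label{sec:explicit}

In this section we apply the criterion to one-factor, multifactor, and history-dependent Gaussian predictors. We write $\sigma^2=\E[\alpha_t^2]>0$ and $C(d)=\E[\alpha_t\alpha_{t+d}]$.

\subsection{Ornstein--Uhlenbeck predictors}

An OU signal with rate $\theta$ has $K(k,l)=\sigma^2e^{-\theta(k+l)}$. It dominates a second OU signal exactly when
\begin{equation}\label{eq:ou}
\begin{array}{ll}
\text{all:}&\sigma\geq\sigma',\quad\theta=\theta',\\
\text{complementary:}&\sigma\geq\sigma',\quad\theta\leq\theta',\\
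\text{local:}&\sigma\geq\sigma',\quad\sigma/\theta\geq\sigma'/\theta'.
\end{array}
\end{equation}
For the first line, if $\theta\ne\theta'$ there is a profile orthogonal to $e^{-\theta k}$ but not to $e^{-\theta'k}$. For the second, the criterion says that $\sigma e^{-\theta k}-\sigma'e^{-\theta'k}\geq0$ for all $k$. For the third, it says that the integral of this difference over $[0,\ell]$ is nonnegative for every $\ell$. The limits $\ell\to0$ and $\ell\to\infty$ give the two conditions. They suffice because the difference is nonnegative if $\theta\leq\theta'$, and otherwise changes sign once, from positive to negative.

In local markets, two numbers thus decide the comparison: the instantaneous strength $\sigma$ and the total predicted move $\sigma/\theta$. Doubling a signal's strength always compensates for halving its lifetime. Both conditions are already necessary under constant quadratic costs, where value is proportional to $\sigma^2/(\theta+\mu)^2$ for an arbitrary adjustment rate $\mu>0$ \citep{Smerlak2026}.

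\subsection{Multifactor predictors and decay curves}

Signals are often compared through their decay curves $C(d)$. Suppose that, in discrete time, $\alpha$ is a finite sum of independent stationary Gaussian AR(1) factors, each of which is observed. With variances $\sigma_i^2$ and coefficients $\rho_i$,
\begin{equation}\label{eq:hankel}
K(k,l)=\sum_i\sigma_i^2\rho_i^{k+l}=C(k+l).
\end{equation}

\begin{proposition}[Decay curves]\label{prop:decay}
For two such signals of equal variance, the following are equivalent:
\begin{enumerate}
\item[(i)] $C(d)\geq C'(d)$ for every lag $d$;
\item[(ii)] $\alpha$ dominates $\alpha'$ in complementary markets;
\item[(iii)] $\alpha$ has at least the long-run value of $\alpha'$ for ordinary holdings, under every constant positive quadratic risk penalty and every nonnegative, nonincreasing, convex linear impact kernel.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:comparisons}. For other Gaussian signals the decay curve can mislead. Take $\alpha'_t=(Z_t+Z_{t-1})/\sqrt2$, with $Z$ an observed standard Gaussian white noise. An AR(1) signal with $\sigma=1$ and $\rho=1/2$ has $C\geq C'$ at every lag. Yet the two-period profile $\phi=(1,1)$ gives $K[\phi]=9/4$ and $K'[\phi]=5/2$. The moving average reveals more about its next value than its autocorrelation suggests.

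\subsection{History-dependent predictors}

A Mat\'ern signal is a moving average of white noise with kernel $\psi(t)\propto t^{-\nu}e^{-\theta t}$, where $\nu<1/2$ and $\theta>0$. Smaller $\nu$ gives smoother paths, and $\nu=0$ is the OU case. We take the information to be the signal's own history, which is equivalent to that of the noise \citep{Smerlak2026}.

\begin{proposition}[Speed and smoothness]\label{prop:matern}
Between Mat\'ern signals of equal variance, $\alpha$ dominates $\alpha'$ in complementary markets if and only if $\nu\leq\nu'$ and $\theta\leq\theta'$.
\end{proposition}

We prove this in Appendix~\ref{app:comparisons}. \citet{Smerlak2026} obtained the ordering for ordinary holdings in a family of quadratic markets, using linearity of a filter's objective in the signal spectrum. That argument is unavailable under nonlinear costs. The ordering nevertheless holds when power-law impact is combined with spreads, lot sizes, position limits, and exogenous random liquidity.

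\section{The value of signals beyond quadratic costs}\label{sec:value}

We now draw three consequences for the theory of signal value. Time is discrete, and the proofs are in Appendix~\ref{app:comparisons}.

\subsection{Rankings inherited from quadratic markets}

Let $\widehat\phi(z)=\sum_{k\geq0}\phi_kz^k$ have real coefficients and be analytic and nonzero on a neighborhood of the closed unit disk. It defines a \emph{time-invariant quadratic market}: write $\pi=\phi*w$, with $w_t=0$ for $t\leq0$, and charge $\frac12\sum_tw_t^2$. The friction symbol is $|\widehat\phi(e^{i\omega})|^{-2}$, and $1/\widehat\phi$ is its causal Wiener--Hopf factor. Optimizing each $w_t$ separately gives the long-run value
\begin{equation}\label{eq:wh}
\tfrac12K[\phi],
\end{equation}
which is the discrete form of the value formula of \citet{Smerlak2026}.

We call a signal \emph{finite-factor} if $\E[\alpha_{t+k}\mid\F_t]=\langle q,A^kX_t\rangle$, where $X$ is a stationary Gaussian vector and $A$ is a real matrix with spectrum in the open unit disk. An \emph{alternating mode} is a negative real eigenvalue of $A$. Complex eigenvalues are not restricted.

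\begin{theorem}[Quadratic rankings transfer]\label{thm:transfer}
Let $\alpha$ and $\alpha'$ be stationary Gaussian signals. Suppose that $\alpha$ has at least the long-run value of $\alpha'$ in every time-invariant quadratic market. Then $\alpha$ dominates $\alpha'$ in local markets. If both signals are finite-factor without alternating modes, then $\alpha$ also dominates $\alpha'$ in complementary markets.
\end{theorem}

Equivalently, whenever one of these nonlinear, time-varying markets prefers $\alpha'$, some stationary quadratic market prefers it too. The hypothesis concerns all such quadratic markets. A ranking in one calibrated market need not transfer.

\subsection{Markets that reward persistence}

An AR(1) signal has $K(k,l)=\sigma^2\rho^{k+l}$. By Theorem~\ref{thm:main}, its value in a complementary market is nondecreasing in $\rho\in[0,1)$. This property characterizes complementarity.

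\begin{proposition}[Persistence]\label{prop:converse}
A deterministic, finite-valued friction is complementary if and only if the following holds. Whenever each position $\pi_t$ is restricted to a nonempty closed set $S_t\subset\R$, the value of the unit-variance Gaussian AR(1) signal is nondecreasing in $\rho\in[0,1)$.
\end{proposition}

A strict preference for a faster one-factor signal of the same variance therefore requires positions at some pair of dates to be substitutes. Spreads, convex instantaneous costs, and bleeding cannot produce it by themselves. Under pure exponential impact, \citet{Smerlak2026} found that slow signals are preferred for $\theta_m>\beta$ and fast signals for $\theta_m<\beta$. This threshold is the boundary of condition \eqref{eq:kernelcont}. Power-law impact with bleeding violates the condition at long lags, where impact outlasts the exposure that caused it.

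\subsection{Concave impact with power-law decay}

Some frictions become complementary after a causal change of variables. Consider a discrete version of the nonlinear propagator model of \citet{AbiJaber2025}, without inventory penalty:
\begin{equation}\label{eq:propagator}
y_t=\sum_{s=1}^tg_{t-s}u_s,\qquad\Phi=\sum_th(y_t)u_t.
\end{equation}
Here $u_t=\pi_t-b\pi_{t-1}$ with $0\leq b\leq1$. The kernel $g$ is positive, nonincreasing, and log-convex. The impact function $h$ is continuous and nondecreasing; the signed square root is the main example. We confine $y_t$ to a fixed compact interval containing zero, of arbitrary size.

\begin{proposition}[Nonlinear propagator]\label{prop:propagator}
For a stationary Gaussian AR(1) signal with $0\leq\rho<1$, put
\begin{equation}\label{eq:effective}
\sigma_{\rm eff}=\frac{\sigma}{(1-b\rho)\sum_{k\geq0}g_k\rho^k}.
\end{equation}
If two such signals satisfy $\rho\geq\rho'$ and $\sigma_{\rm eff}\geq\sigma'_{\rm eff}$, then $\alpha$ has at least the long-run value of $\alpha'$ in the market \eqref{eq:propagator}, for every $h$ as above.
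\end{proposition}

Take $g_k=(k+1)^{-\kappa}$ with $0<\kappa<1$, $b=e^{-\beta\Delta}$, and $\rho=e^{-\theta\Delta}$. As the time step $\Delta$ tends to zero, $\sigma_{\rm eff}$ is asymptotic to $\sigma\theta^{1-\kappa}/(\theta+\beta)$ times a factor independent of the signal. This expression strictly decreases for
\begin{equation}\label{eq:speed}
\theta>\beta\,\frac{1-\kappa}{\kappa}.
\end{equation}
Between two signals of equal variance in this range, the slower one is at least as valuable on all sufficiently fine grids, whatever the impact function. For comparison, the preferred rate under linear impact is $\beta(1-\kappa)/(1+\kappa)$ \citep{Smerlak2026}.

\section{Scope and extensions}\label{sec:scope}

\paragraph{Clipped and binary signals.}
Expected returns may saturate as a function of an underlying score. Let $X$ and $X'$ be Gaussian signals with equal variances at each date, satisfying the complementary criterion. Let $F$ be nondecreasing with $\E|F(X_t)|<\infty$ for every $t$. Then the predictor $F(X_t)$ dominates $F(X'_t)$ in complementary markets, each being used with the information of its score. Appendix~\ref{app:transform} gives the proof. Predictors of this form can have any integrable marginal law.

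\paragraph{Cost of the exact test.}
Deciding dominance in local markets is co-NP-hard, even for stationary Gaussian signals with finite memory, specified by rational revision covariances. Appendix~\ref{app:comparisons} reduces matrix copositivity \citep{MurtyKabadi1987} to this question. Unless $\mathrm P=\mathrm{NP}$, the two-number rule in \eqref{eq:ou} thus has no efficiently computable exact counterpart for general signals. Entrywise comparison of covariances remains a simple sufficient test.

\paragraph{Limitations.}
Necessity in Theorem~\ref{thm:main} uses frictions that vary with the date. For markets with constant parameters the criterion remains sufficient, and we have shown it to be necessary in the local case of \eqref{eq:ou} and in Proposition~\ref{prop:decay}. Frictions may depend on the environment but not on the Gaussian news itself. Risk enters through a penalty on positions, rather than through a utility of wealth. Fixed fees per trade are generally not complementary, so only the first line of \eqref{eq:cones} applies to them.

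\section{Conclusion}

For conditionally Gaussian forecasts, we have reduced the comparison of signals across three classes of nonlinear markets to a comparison of forecast variances. The classes differ only in how a change in today's position can propagate to later positions. In complementary markets the change keeps its sign, and in local markets it also never grows.

The covariance of the forecast curve is therefore the statistic that determines these rankings. It reduces to the familiar decay curve for sums of independent observed AR(1) factors, but contains more information in general. Characterizing dominance when volatility and liquidity respond to the news itself remains an open problem.

\appendix
\section{Proof of the buy-and-hold criterion}\label{app:main}

In this appendix we prove sufficiency in Theorem~\ref{thm:main}. We first reduce to a smooth dynamic program, then derive \eqref{eq:identity}, and finally determine the shape of the profiles.

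We use three standard facts. Partial minimization of a submodular function over a product of intervals preserves submodularity \citep{Topkis1978}. If $W$ is supermodular on a product of intervals, meaning that $-W$ is submodular, then $\log\int e^W$, with the integral over one coordinate, is supermodular in the other coordinates \citep{KarlinRinott1980}. The same operation preserves concavity \citep{Prekopa1973}.

\subsection{Dynamic programming and smoothing}

Since strategies are bounded, it suffices to compare the values under the restriction $|\pi_t|\leq L$, for each large $L$. We choose $L$ so that this box contains a deterministic schedule of finite expected friction. By the martingale property, the expected gain of a strategy is $\E\langle m_N,\pi\rangle$. For $x\in[-L,L]^N$ and $m\in\R^N$, define
\begin{equation}\label{eq:bellman}
\begin{aligned}
W_N(x,m)&=\langle m,x\rangle-\Phi(x),\\
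V_t(x,m)&=\max_{|x_t|\leq L}W_t(x,m),\\
W_{t-1}(x,m)&=\E_tV_t(x,m+a_t^{1/2}Z).
\end{aligned}
\end{equation}
Here $\E_t$ integrates over $e_t$ and an independent standard Gaussian vector $Z$. The function $W_t$ depends on $x_1,\ldots,x_t$, and $V_t$ on $x_1,\ldots,x_{t-1}$. Both depend on $e_1,\ldots,e_t$. We ignore null sets of environments throughout.

Compactness and Fatou's lemma propagate upper semicontinuity in $x$, and the maxima have Borel selections \citep{BrownPurves1973}. By \eqref{eq:news}, $\E W_t(\pi,m_t)$ is nonincreasing in $t$ for every adapted strategy, and constant for the selected one. The restricted value is therefore $W_0$ at $m=0$.

We next reduce to Lipschitz frictions. Replace $\Phi$ by
\[
\Phi_n(x)=\min_{y\in[-L,L]^N}\{\Phi(y)+n\|x-y\|_1\}.
\]
This function is $n$-Lipschitz, integrable, and increases to $\Phi$. It is submodular if $\Phi$ is, because the expression in braces is submodular in $(x,y)$. For a local friction, we instead replace each $c_{tj}(z)$ by $\inf_{z'}\{c_{tj}(z')+n|z-z'|\}$, which preserves locality. For a decreasing sequence of upper semicontinuous functions on a compact set, the maxima converge to the maximum of the limit. Backward induction and monotone convergence in \eqref{eq:bellman} therefore show that the values converge. From now on, $\Phi$ is one of these approximations.

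Finally, replace the maximum in \eqref{eq:bellman} by
\begin{equation}\label{eq:softmax}
V_t^\eps=\eps\log\int_{-L}^Le^{W_t^\eps/\eps}\,\frac{dx_t}{2L}.
\end{equation}
We claim that $W_t^\eps$ increases to $W_t$ as $\eps\downarrow0$. This is trivial at $t=N$. Suppose it holds at $t$. Monotonicity of $L^p$ norms shows that $V_t^\eps$ increases and is at most $V_t$. For each fixed $\eps'$, continuity of $W_t^{\eps'}$ in $x_t$ gives $\lim_\eps V_t^\eps\geq\max_{x_t}W_t^{\eps'}$. Taking the supremum over $\eps'$ shows that the limit is $V_t$, and monotone convergence gives the claim at $t-1$. It therefore suffices to compare the smoothed values $v_\eps=W_0^\eps(0)$. We fix $\eps$ and drop the superscript.

\subsection{Interpolation between signals}

For $0\leq\tau\leq1$, use in \eqref{eq:bellman} the revision
\[
\sqrt\tau\,a_t^{1/2}Z+\sqrt{1-\tau}\,(a'_t)^{1/2}Z',
\]
where $Z'$ is an independent copy of $Z$, also integrated by $\E_t$. Call the resulting value $v(\tau)$. It is continuous on $[0,1]$, with $v(1)=v_\eps(\alpha)$ and $v(0)=v_\eps(\alpha')$.

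Let $\langle\cdot\rangle_t$ and $\Cov_t$ denote the mean and covariance over $x_t$ with density proportional to $e^{W_t/\eps}$. Drawing each position from this density defines a randomized policy. We write $\E^\tau$ for expectation under this policy and the interpolated signal. All gradients are with respect to $m$. Differentiating \eqref{eq:softmax} gives
\begin{equation}\label{eq:derivatives}
\begin{gathered}
\nabla V_t=\langle\nabla W_t\rangle_t,\qquad
\nabla^2V_t=\langle\nabla^2W_t\rangle_t+M_t,\\
M_t=\eps^{-1}\Cov_t(\nabla W_t).
\end{gathered}
\end{equation}
The recursion starts from $\nabla W_N=x$ and $\nabla^2W_N=0$. Inductively, all gradient entries are bounded by $L$ and all Hessian entries by $NL^2/\eps$, which justifies differentiation under $\E_t$. Iterating \eqref{eq:derivatives}, we obtain along the policy
\begin{align}
\nabla W_t&=\E^\tau[\pi\mid\pi_{\leq t},m_t,e_{\leq t}],\label{eq:gradient}\\
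\nabla^2V_t&=\E^\tau\Bigl[\sum_{j\geq t}M_j\Bigm|\pi_{<t},m_t,e_{\leq t}\Bigr].\label{eq:hessian}
\end{align}

For $0<\tau<1$, we have $\partial_\tau W_N=0$ and $\partial_\tau V_t=\langle\partial_\tau W_t\rangle_t$. Gaussian integration by parts, at fixed environment, gives
\[
\partial_\tau W_{t-1}=\E_t\bigl[\partial_\tau V_t
+\tfrac12\tr\{(a_t-a'_t)\nabla^2V_t\}\bigr].
\]
The bounded derivatives and the integrability of $\tr a_t$ and $\tr a'_t$ justify these operations. Iterating and using \eqref{eq:hessian} yields
\begin{equation}\label{eq:sumrule}
\begin{aligned}
\frac{dv}{d\tau}&=\frac12\sum_t\sum_{j\geq t}\E^\tau\tr\{(a_t-a'_t)M_j\}\\
&=\frac12\sum_j\E^\tau\tr\{(K_j-K'_j)M_j\}.
\end{aligned}
\end{equation}
In the first line we used that $a_t-a'_t$ is determined by $e_{\leq t}$. The exchange of sums is the step at which the timing of information enters.

Given the state before the decision at $t$, draw two independent positions from the policy and order them as $x^+\geq x^-$. Define
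\begin{equation}\label{eq:profile}
\phi^t=\nabla W_t\big|_{x_t=x^+}-\nabla W_t\big|_{x_t=x^-}.
\end{equation}
The covariance of a vector is half the second moment of the difference of two independent copies. Hence $M_t$ is the conditional mean of $\phi^t(\phi^t)^\top/(2\eps)$. Integrating \eqref{eq:sumrule} proves \eqref{eq:identity}.

\subsection{Shape of the profiles}

\begin{lemma}\label{lem:shape}
In each of the three classes, $\phi^t$ is a test profile starting at $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:gradient}, $\phi^t$ is a difference of expected schedules that agree before $t$. Thus $\phi^t_s=0$ for $s<t$, which settles the class of all markets.

Suppose that $\Phi$ is complementary. Then $W_N$ is jointly supermodular in $(x,m)$. The operation \eqref{eq:softmax} preserves this property, as do translation in $m$ and averaging. Thus every $W_t$ is jointly supermodular. Each component of $\nabla W_t$ is then nondecreasing in $x_t$, so $\phi^t\geq0$.

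Suppose that $\Phi$ is local, and put $\Lambda_s(x,y)=\sum_jc_{sj}(y-b_{sj}x)$. Backward induction gives
\[
W_s=\sum_{k\leq s}[m(k)x_k-\Lambda_k(x_{k-1},x_k)]+U_s(x_s,m),
\]
with $U_N=0$. Each $U_s$ is concave in $x_s$, because $\Lambda_{s+1}$ is jointly convex and \eqref{eq:softmax} preserves concavity. Fix the forecast and environment at date $s$. Given $\pi_{s-1}=x$, the density of $\pi_s=y$ is proportional to
\[
\exp\Bigl\{\eps^{-1}\Bigl[H(y)-\sum_jc_{sj}(y-b_{sj}x)\Bigr]\Bigr\}.
\]
Here $H(y)=m(s)y+U_s(y,m)$ on $[-L,L]$, and $H=-\infty$ elsewhere, so $H$ is concave.

Take $x\geq\bar x$. Since $c_{sj}$ is convex and $b_{sj}\geq0$, the ratio of the density at $x$ to the density at $\bar x$ is nondecreasing in $y$. Thus $\pi_s$ is stochastically nondecreasing in $x$. The increment $w=y-x$ has density proportional to
\[
\exp\Bigl\{\eps^{-1}\Bigl[H(x+w)-\sum_jc_{sj}\bigl(w+(1-b_{sj})x\bigr)\Bigr]\Bigr\}.
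\]
Since $H$ is concave and $b_{sj}\leq1$, the corresponding ratio is nonincreasing in $w$ on the union of the supports. Thus $\pi_s-x$ is stochastically nonincreasing in $x$. The conditional quantiles $Q_s(x,p)$ of $\pi_s$ therefore satisfy
\[
0\leq Q_s(x,p)-Q_s(\bar x,p)\leq x-\bar x,\qquad0<p<1.
\]
Run the policy from $\pi_t=x^+$ and from $\pi_t=x^-$, with the same subsequent news, environment, and uniform variables $p$. The gap between the two schedules is nonnegative and nonincreasing on every path. By \eqref{eq:gradient}, its expectation is $\phi^t$.
\end{proof}

Under \eqref{eq:criterion}, Lemma~\ref{lem:shape} makes every term in \eqref{eq:identity} nonnegative. Letting $\eps\downarrow0$, then $n\to\infty$, and then $L\to\infty$ completes the proof of Theorem~\ref{thm:main}.

\subsection{Monotone transformations}\label{app:transform}

We prove the extension stated in Section~\ref{sec:scope}. Since positions are bounded, approximation in $L^1$ lets us assume that $F$ is smooth and nondecreasing, with bounded first and second derivatives. Set $m_t(s)=\E[X_s\mid\F_t]$, so that $m_N=X$, and start the recursion from
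\[
W_N(x,m)=\sum_sF(m(s))x_s-\Phi(x).
\]
This function is jointly supermodular, so again $\phi^t\geq0$. For $s<t$, the derivative of $W_t$ in $m(s)$ does not depend on $x_t$, so $\phi^t_s=0$. The only change in \eqref{eq:sumrule} is the additional term $\frac12\E^\tau\tr\{(K_N-K'_N)\nabla^2W_N\}$. It vanishes because $\nabla^2W_N$ is diagonal and the scores have equal variances.

\section{Signal comparisons}\label{app:comparisons}

In this appendix we prove the remaining statements of Sections~\ref{sec:explicit}--\ref{sec:scope}.

\subsection{Decay curves and smoothness}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Equation \eqref{eq:hankel} and Theorem~\ref{thm:main} show that (i) implies (ii). The impact costs in (iii) are nonnegative \citep{ASS2012} and satisfy \eqref{eq:kernel}, so (ii) implies (iii).

For the last implication, fix $d\geq1$. Take the risk penalty $\frac12\sum_t\pi_t^2$ and the kernel $g_k=\eta(d-k)_+$. The impact cost is $\frac\eta2Q[\pi]$, where
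\[
Q[\pi]=\sum_{t\in\mathbb Z}(\pi_t-\pi_{t-d})^2
\]
and $\pi$ is extended by zero before date $1$ and by $\pi_N$ after date $N$. The matrix $Q$ is positive semidefinite, with norm bounded uniformly in $N$. Truncations of the strategy $\pi=\alpha$ give the lower bound $\frac12\E(I-\eta Q)[\alpha]$. Pathwise optimization gives the upper bound $\frac12\E(I+\eta Q)^{-1}[\alpha]$. The two differ by $O(N\eta^2)$, so the long-run value is
\[
\tfrac12C(0)-\eta[C(0)-C(d)]+O(\eta^2).
\]
Since $C(0)=C'(0)$, letting $\eta\downarrow0$ gives $C(d)\geq C'(d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matern}]
The moving-average representation gives, for $k,d\geq0$,
\[
K(k,k+d)=\int_k^\infty\psi(t)\psi(t+d)dt=C(d)\,\Prob(Y_d>k),
\]
where $Y_d$ has density proportional to $\psi(t)\psi(t+d)$. Suppose that $\nu\leq\nu'$ and $\theta\leq\theta'$. The ratio of the two moving-average kernels is proportional to $t^{\nu'-\nu}e^{(\theta'-\theta)t}$ and is nondecreasing. Hence $Y_d$ is stochastically larger than $Y'_d$. Writing the spectrum $(\theta^2+\omega^2)^{\nu-1}$ as a gamma integral also gives
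\[
C(d)=\sigma^2\,\E\exp\{-\theta^2d^2/(4G)\},
\]
where $G$ is a unit-rate gamma variable of shape $1/2-\nu$. This expression is nonincreasing in both $\nu$ and $\theta$. Therefore $K\geq K'$ pointwise, and Theorem~\ref{thm:main} applies.

Conversely, $K$ and $K'$ are continuous, so copositivity implies $K(k,k)\geq K'(k,k)$. The ratio $K(k,k)/\sigma^2$ is the survival function of a gamma variable of shape $1-2\nu$ and rate $2\theta$. Its behavior as $k\downarrow0$ forces $\nu\leq\nu'$, and its exponential decay forces $\theta\leq\theta'$.
\end{proof}

\subsection{Transfer from quadratic markets}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\phi_0>\cdots>\phi_n>\phi_{n+1}=0$, with all later coefficients zero. Following the Enestr\"om--Kakeya argument, write
\[
(1-z)\widehat\phi(z)=\sum_{k=1}^{n+1}(\phi_{k-1}-\phi_k)(1-z^k).
\]
The right side has positive real part for $|z|\leq1$, $z\ne1$, and $\widehat\phi(1)>0$. Thus $\phi$ defines a time-invariant quadratic market, and \eqref{eq:wh} gives $K[\phi]\geq K'[\phi]$. Every local test profile is a limit of such vectors with fixed $n$. Theorem~\ref{thm:main} gives the first claim.

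For a finite-factor signal, $K[\phi]$ is the variance of $\langle q,\widehat\phi(A)X_t\rangle$. Let $\phi\geq0$ be finitely supported. After an arbitrarily small increase of $\phi_0$, the polynomial $\widehat\phi$ is nonzero at every eigenvalue of $A$ and $A'$. It is positive at the real ones, since these are nonnegative. We can therefore choose branches of $\log\widehat\phi$ near the eigenvalues that respect complex conjugation. Hermite interpolation gives a real polynomial $p$ matching these branches to the order of the largest Jordan block. Then
\[
e^{p(A)}=\widehat\phi(A),\qquad e^{p(A')}=\widehat\phi(A').
\]
The function $e^p$ is entire and has no zeros. It defines a time-invariant quadratic market in which the two long-run values are $K[\phi]/2$ and $K'[\phi]/2$. Hence $K-K'$ is copositive, and Theorem~\ref{thm:main} gives the second claim.
\end{proof}

\subsection{Persistence and nonlinear impact}

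\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Restricting positions preserves complementarity, so one direction follows from Theorem~\ref{thm:main}.

A finite function on $\R^N$ is submodular if and only if all its mixed differences in pairs of coordinates are nonpositive \citep{Topkis1978}. If $\Phi$ is not submodular, there are therefore dates $t<s$ and a rectangle in these coordinates, with sides $p,q>0$, on which the mixed difference is $J>0$. Restrict the schedule to its four corners. Up to a constant, the friction is $ic_1+jc_2+ijJ$ for $i,j\in\{0,1\}$. With $r=\rho^{s-t}$, the value is, up to a constant,
\[
\begin{gathered}
\E\max_{i\in\{0,1\}}\{i(p\alpha_t-c_1)+G_i(r,\alpha_t)\},\\
G_i(r,x)=\E\bigl(qrx+q\sqrt{1-r^2}\,Z-c_2-iJ\bigr)_+,
\end{gathered}
\]
where $Z$ is standard Gaussian. At $r=0$, the almost surely unique maximizer is $i=1_{\{\alpha_t>x_0\}}$ for a finite threshold $x_0$. Moreover, $\partial_rG_i(0,x)=qxP_i$, where $P_i=\Prob(qZ>c_2+iJ)$. By dominated convergence, the right derivative of the value at $r=0$ is
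\[
q(P_1-P_0)\,\E[\alpha_t1_{\{\alpha_t>x_0\}}]<0.
\]
Thus a slightly persistent signal is worth strictly less than white noise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:propagator}]
Let $\widehat g(z)=\sum_kg_kz^k$. By the theorem of \citet{Kaluza1928}, positivity and log-convexity imply
\[
1/\widehat g(z)=d_0-\sum_{k\geq1}d_kz^k,\qquad d_k\geq0.
\]
This is a discrete form of complete positivity, which \citet{Lee2026} relates to price manipulation in this model. Comparing coefficients gives $d_kg_0\leq d_0g_k$, so the series converges in the open unit disk. Its positivity on $[0,1)$ gives $\sum_{k\geq1}d_k\leq d_0$.

The map $\pi\mapsto y$ is causal with causal inverse, so we may take $y$ as the control. The friction becomes
\[
\sum_td_0h(y_t)y_t-\sum_{s<t}d_{t-s}h(y_t)y_s.
\]
It is submodular because $h$ is nondecreasing, and it is continuous on the permitted box. We have $\pi=B*y$, where $\widehat B(z)=1/[(1-bz)\widehat g(z)]$ has bounded coefficients. The expected gain is
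\[
\E\sum_ty_t\alpha_t\sum_{k=0}^{N-t}B_k\rho^k.
\]
Since $y$ is bounded and $\rho<1$, replacing the inner sum by $\widehat B(\rho)$ changes the value by $O(1)$ as $N\to\infty$. The resulting predictor is AR(1), with forecast covariance $\sigma_{\rm eff}^2\rho^{k+l}$. The hypotheses order these covariances entrywise, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Reduction from copositivity}

Let $Q$ be a symmetric rational matrix indexed by $0,\ldots,n-1$. Deciding whether $Q$ is copositive is co-NP-hard \citep{MurtyKabadi1987}. Define a symmetric matrix $D$ on the same indices by
\[
D[\phi]=Q[(\phi_0-\phi_1,\ldots,\phi_{n-2}-\phi_{n-1},\phi_{n-1})],
\]
and extend it by zero. Then $D$ is nonnegative on local test profiles exactly when $Q$ is copositive.

Consider a stationary signal whose forecasts at horizons $0,\ldots,n-1$ are revised at each date by an independent Gaussian vector of covariance $a$. It has $K(k,l)=\sum_{j\geq0}a(k+j,l+j)$, with $a$ extended by zero. Choose $a'=\lambda I$ and
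\[
a(k,l)=a'(k,l)+D(k,l)-D(k+1,l+1),
\]
with $\lambda$ large enough for diagonal dominance. Then $K-K'=D$. The construction takes polynomial time, and by Theorem~\ref{thm:main} local dominance is equivalent to copositivity of $Q$.

\section{Continuous trading}\label{app:continuous}

In this appendix we prove Proposition~\ref{prop:continuous} by approximating its market with complementary ones. It suffices to fix a bound $|u|\leq\bar u$. Divide $[0,T]$ into $N$ intervals of length $\Delta$, with decisions at their left endpoints. Put $b=e^{-\beta\Delta}$ and $g_d=g((d+1)\Delta)$. The discrete market has positions $x_k=bx_{k-1}+\Delta w_k$, with $|w_k|\leq\bar u$, and friction
\[
\Delta\sum_k[R(x_k)+c(w_k)]+\frac{\Delta^2}2\sum_{k,l}g_{|k-l|}w_kw_l.
\]
Let $f=-(g'+\beta g)$. Then
\[
\delta_d=\int_0^\Delta e^{-\beta y}f((d+1)\Delta-y)\,dy.
\]
By hypothesis, $f\geq0$ and $bf(t+\Delta)\leq f(t)$. Hence \eqref{eq:kernel} holds and the discrete friction is complementary. It is local if $g=0$. Theorem~\ref{thm:main} orders the discrete values.

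It remains to show that these values converge. Given a discrete strategy, trade continuously at rate $w_k$ on the $k$th interval. Given a continuous strategy, set $w_1=0$ and let $w_k$ be the average rate over the preceding interval. Both conversions preserve adaptedness and the rate bound. In both, positions change by $O(\Delta)$ uniformly, and so do the expected gain and the risk penalty. The instantaneous cost is unchanged by the first conversion. By Jensen's inequality, it increases by at most $O(\Delta)$ under the second.

For the impact cost, note that $g$ is nonincreasing. Replacing it by $\min(g,M)$ changes the continuous and discrete costs by at most $\bar u^2T\int_0^T(g-M)_+dt$, which tends to zero as $M\to\infty$. For fixed $M$, the truncated kernel is bounded and uniformly continuous. Its cost therefore changes by $o(1)$ under either conversion, uniformly over strategies. The discrete values thus converge to the continuous value, and taking the supremum over $\bar u$ completes the proof.

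\begin{thebibliography}{99}
\bibitem[G\^arleanu and Pedersen(2013)]{GP2013} N. G\^arleanu and L. H. Pedersen, Dynamic trading with predictable returns and transaction costs, J. Finance \textbf{68}, 2309 (2013).
\bibitem[Smerlak(2026)]{Smerlak2026} M. Smerlak, Optimal trading filters and the value of predictive signals, arXiv:2610.24558 (2026).
\bibitem[Bouchaud et al.(2004)]{BGPW2004} J.-P. Bouchaud, Y. Gefen, M. Potters, and M. Wyart, Fluctuations and response in financial markets: the subtle nature of `random' price changes, Quant. Finance \textbf{4}, 176 (2004).
\bibitem[T\'oth et al.(2011)]{Toth2011} B. T\'oth, Y. Lemp\'eri\`ere, C. Deremble, J. de Lataillade, J. Kockelkoren, and J.-P. Bouchaud, Anomalous price impact and the critical nature of liquidity in financial markets, Phys. Rev. X \textbf{1}, 021006 (2011).
\bibitem[de Lataillade et al.(2012)]{Lataillade2012} J. de Lataillade, C. Deremble, M. Potters, and J.-P. Bouchaud, Optimal trading with linear costs, J. Investment Strategies \textbf{1}(3), 91 (2012).
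\bibitem[Abi Jaber et al.(2025)]{AbiJaber2025} E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman, and S. Tuschmann, Fredholm approach to nonlinear propagator models, arXiv:2503.04323 (2025).
\bibitem[Blackwell(1953)]{Blackwell1953} D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. \textbf{24}, 265 (1953).
\bibitem[Greenshtein(1996)]{Greenshtein1996} E. Greenshtein, Comparison of sequential experiments, Ann. Statist. \textbf{24}, 436 (1996).
\bibitem[de Oliveira(2018)]{deOliveira2018} H. de Oliveira, Blackwell's informativeness theorem using diagrams, Games Econ. Behav. \textbf{109}, 126 (2018).
\bibitem[Whitmeyer and Williams(2024)]{Whitmeyer2024} M. Whitmeyer and C. Williams, Strong dominance for dynamic signals, arXiv:2407.16648 (2024).
\bibitem[Lehmann(1988)]{Lehmann1988} E. L. Lehmann, Comparing location experiments, Ann. Statist. \textbf{16}, 521 (1988).
\bibitem[Athey and Levin(2018)]{AtheyLevin2018} S. Athey and J. Levin, The value of information in monotone decision problems, Res. Econ. \textbf{72}, 101 (2018).
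\bibitem[Slepian(1962)]{Slepian1962} D. Slepian, The one-sided barrier problem for Gaussian noise, Bell Syst. Tech. J. \textbf{41}, 463 (1962).
\bibitem[Kahane(1986)]{Kahane1986} J.-P. Kahane, Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens, Israel J. Math. \textbf{55}, 109 (1986).
\bibitem[M\"uller(2001)]{Muller2001} A. M\"uller, Stochastic ordering of multivariate normal distributions, Ann. Inst. Statist. Math. \textbf{53}, 567 (2001).
\bibitem[Arlotto and Scarsini(2009)]{ArlottoScarsini2009} A. Arlotto and M. Scarsini, Hessian orders and multinormal distributions, J. Multivariate Anal. \textbf{100}, 2324 (2009).
\bibitem[Chatterjee(2005)]{Chatterjee2005} S. Chatterjee, An error bound in the Sudakov--Fernique inequality, arXiv:math/0510424 (2005).
\bibitem[Guerra(2003)]{Guerra2003} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Commun. Math. Phys. \textbf{233}, 1 (2003).
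\bibitem[Topkis(1978)]{Topkis1978} D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. \textbf{26}, 305 (1978).
\bibitem[Heath and Jackson(1994)]{HeathJackson1994} D. C. Heath and P. L. Jackson, Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems, IIE Trans. \textbf{26}(3), 17 (1994).
\bibitem[Alfonsi et al.(2012)]{ASS2012} A. Alfonsi, A. Schied, and A. Slynko, Order book resilience, price manipulation, and the positive portfolio problem, SIAM J. Financial Math. \textbf{3}, 511 (2012).
\bibitem[Murty and Kabadi(1987)]{MurtyKabadi1987} K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. \textbf{39}, 117 (1987).
\bibitem[Karlin and Rinott(1980)]{KarlinRinott1980} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, J. Multivariate Anal. \textbf{10}, 467 (1980).
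\bibitem[Pr\'ekopa(1973)]{Prekopa1973} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973).
\bibitem[Brown and Purves(1973)]{BrownPurves1973} L. D. Brown and R. Purves, Measurable selections of extrema, Ann. Statist. \textbf{1}, 902 (1973).
\bibitem[Kaluza(1928)]{Kaluza1928} T. Kaluza, \"Uber die Koeffizienten reziproker Potenzreihen, Math. Z. \textbf{28}, 161 (1928).
\bibitem[Lee(2026)]{Lee2026} M. Lee, Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory, arXiv:2609.02447 (2026).
\end{thebibliography}
\end{document}
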